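# A Short Proof of Strong Convergence for an Extragradient-Type Method for Two Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yao, Wang, Qin and Zhu proved that an anchored extragradient-type method converges strongly for two variational inequalities in a Hilbert space, provided the operators are inverse strongly monotone and a common solution exists. We give a short, self-contained proof based on one recursive inequality. It needs no preliminary proof of boundedness or asymptotic regularity, and no Suzuki- or Maingé-type lemma. We keep the original bounds on the step sizes. Of the anchoring and relaxation parameters $\alpha_n,\beta_n\in[0,1]$ we require only $\alpha_n\to0$ and $\sum\alpha_n\beta_n=\infty$.

**Keywords:** variational inequality; extragradient-type method; inverse strongly monotone operator; Halpern iteration; strong convergence

**MSC:** 47H05; 47J20; 47J25.

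## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality for an operator $A:C\to H$ asks for a point $z\in C$ with

$$\langle Az,x-z\rangle\ge0,\quad\forall x\in C. \tag{1}$$

We write $VI(C,A)$ for the set of such points.

Problem (1) goes back to Stampacchia [1], and Korpelevich's extragradient method [2] is a classical way to solve it. Common solutions of several variational inequalities were studied in [3,4]. Yao, Wang, Qin and Zhu [5] combined two projection steps with an anchor $u$ in the manner of Halpern [6]. For an $\alpha$-inverse strongly monotone $A$ and a $\beta$-inverse strongly monotone $B$, their method is

$$\begin{cases}y_n=\operatorname{proj}_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)],\\ x_{n+1}=\operatorname{proj}_C[\beta_n(y_n-\mu_nBy_n)+(1-\beta_n)x_n],\quad n\ge0,\end{cases} \tag{2}$$

where $u,x_0\in C$ and $\alpha_n,\beta_n\in[0,1]$. Their Theorem 1 states that $x_n\to\operatorname{proj}_\Omega u$ if $\Omega=VI(C,A)\cap VI(C,B)$ is nonempty and

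- (C1): $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2): $\liminf\beta_n>0$ and $\beta_{n+1}-\beta_n\to0$;
- (C3): $\lambda_n\in[a,b]\subset(0,2\alpha)$ and $\lambda_{n+1}-\lambda_n\to0$;
- (C4): $\mu_n\in[c,d]\subset(0,2\beta)$ and $\mu_{n+1}-\mu_n\to0$.

The proof in [5] first bounds the iterates. It then obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [7], deduces $x_n-y_n\to0$, locates the weak cluster points by maximal monotonicity, and concludes with Xu's lemma [8].

We know of no other published proof of this theorem, but shorter techniques are available for related Halpern-type methods. One starts from Maingé's lemma [9]; see [10–12] for developments and [13, Lemma 3.1] for a recent variant. It bounds the iterates and then treats separately the indices at which the distance to the target increases. Another, which we recall from [14,15] and which may be older, puts the residual divided by $\alpha_n$ into the error term of Xu's lemma. It bounds the iterates, shows that the upper limit of the error term is finite, and passes to a subsequence attaining that limit.

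The second technique is the closest to ours, and we take from it the idea of weighing the residual against $\alpha_n$. We combine it with a device from the study of Halpern's method in CAT(0) spaces [16,17]. With $p=\operatorname{proj}_\Omega u$, we keep the term $\|u-p\|^2-\|u-y_n\|^2$ in place of the usual $2\langle u-p,y_n-p\rangle$.

This combination removes the preliminary stages. At any index where the error term is positive, $y_n$ is closer to $u$ than $p$ is, and the residuals are $O(\alpha_n)$. Boundedness and small residuals thus come for free at the only indices that matter. One projection inequality handles both lines of (2), and one residual lemma handles both operators. The only outside facts used are the characterization of the metric projection and the basic properties of weak convergence. The proof also dispenses with the three difference conditions in (C2)–(C4), and it replaces $\liminf\beta_n>0$ by $\sum\alpha_n\beta_n=\infty$.

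## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, $C$ is weakly closed, and the norm is weakly lower semicontinuous. The point $y=\operatorname{proj}_Cw$ of $C$ nearest to $w\in H$ satisfies

$$\langle w-y,y-p\rangle\ge0,\quad\forall p\in C. \tag{3}$$

**Definition 1.** For $\nu>0$, an operator $F:C\to H$ is *$\nu$-inverse strongly monotone* if

$$\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2,\quad\forall x,y\in C.$$

Such an operator is monotone and $1/\nu$-Lipschitz. Hence Minty's description [18] of the solution set holds:

$$VI(C,F)=\{z\in C:\langle Fx,x-z\rangle\ge0,\ \forall x\in C\}. \tag{4}$$

Indeed, "$\subset$" follows from monotonicity. For "$\supset$", replace $x$ by $z+t(x-z)$, divide by $t$ and let $t\downarrow0$. By (4), $VI(C,F)$ is closed and convex.

The next two lemmas are convenient forms of standard computations; compare [19].

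**Lemma 1.** *Let $p\in C$, $w_1,w_2\in H$, $t\in[0,1]$ and $y=\operatorname{proj}_C[tw_1+(1-t)w_2]$. Then*

$$\|y-p\|^2\le t\big(\|w_1-p\|^2-\|w_1-y\|^2\big)+(1-t)\big(\|w_2-p\|^2-\|w_2-y\|^2\big).$$

**Proof.** The function

$$w\mapsto\|w-p\|^2-\|w-y\|^2=\|y-p\|^2+2\langle w-y,y-p\rangle$$

is affine. So the right-hand side in the lemma is its value at $tw_1+(1-t)w_2$, which is at least $\|y-p\|^2$ by (3). $\square$

Given $F:C\to H$, $p\in VI(C,F)$ and $\tau>0$, define the *residual*

$$R_{F,\tau}(x,y)=\|x-y\|^2+2\tau\langle Fx,y-p\rangle,\quad x,y\in C.$$

Expanding the squares gives

$$\|x-\tau Fx-p\|^2-\|x-\tau Fx-y\|^2=\|x-p\|^2-R_{F,\tau}(x,y). \tag{5}$$

**Lemma 2.** *Let $F$ be $\nu$-inverse strongly monotone, $p\in VI(C,F)$, $\{\tau_n\}\subset[a,b]\subset(0,2\nu)$ and $\{v_n\},\{w_n\}\subset C$. Put $R_n=R_{F,\tau_n}(v_n,w_n)$. Then $R_n\ge0$. If $R_n\to0$ and one of $\{v_n\}$, $\{w_n\}$ converges weakly to $z$, then $z\in VI(C,F)$.*

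**Proof.** Put $g_n=Fv_n-Fp$. We have

$$\langle Fv_n,w_n-p\rangle=\langle g_n,v_n-p\rangle-\langle g_n,v_n-w_n\rangle+\langle Fp,w_n-p\rangle$$

and $\langle g_n,v_n-p\rangle\ge\nu\|g_n\|^2$. Completing the square yields

$$R_n\ge\|v_n-w_n-\tau_ng_n\|^2+\tau_n(2\nu-\tau_n)\|g_n\|^2+2\tau_n\langle Fp,w_n-p\rangle.$$

All three terms are nonnegative, so $R_n\ge0$.

If $R_n\to0$, then each term tends to zero. As $\tau_n\in[a,b]$, we obtain

$$Fv_n\to Fp,\qquad v_n-w_n\to0,\qquad\langle Fp,w_n-p\rangle\to0.$$

Thus both sequences converge weakly to $z\in C$, and $\langle Fp,z-p\rangle=0$. For every $x\in C$, monotonicity now gives

$$\langle Fx,x-z\rangle=\lim_{n\to\infty}\langle Fx,x-v_n\rangle\ge\lim_{n\to\infty}\langle Fv_n,x-v_n\rangle=\langle Fp,x-z\rangle=\langle Fp,x-p\rangle\ge0.$$

By (4), $z\in VI(C,F)$. $\square$

## 3. Main Results

In this section $A:C\to H$ is $\alpha$-inverse strongly monotone, $B:C\to H$ is $\beta$-inverse strongly monotone, and $\Omega=VI(C,A)\cap VI(C,B)\ne\emptyset$.

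---

**Algorithm 1:** Choose $u\in H$ and $x_0\in C$, and generate $\{x_n\}$ and $\{y_n\}$ by (2), with parameters such that

- (D1): $\alpha_n,\beta_n\in[0,1]$, $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n\beta_n=\infty$;
- (D2): $\lambda_n\in[a,b]\subset(0,2\alpha)$ and $\mu_n\in[c,d]\subset(0,2\beta)$.

---

Since $\Omega$ is closed and convex, we may set $p=\operatorname{proj}_\Omega u$ and $\rho=\|u-p\|$. With residuals taken at this $p$, put

$$r_n=R_{A,\lambda_n}(x_n,y_n),\qquad q_n=R_{B,\mu_n}(y_n,x_{n+1}),$$

$$E_n=\alpha_n\|u-y_n\|^2+(1-\alpha_n)r_n+q_n.$$

By Lemma 2, the three terms of $E_n$ are nonnegative. The theorem will follow from two propositions.

**Proposition 1.** *For all $n\ge0$,*

$$\|x_{n+1}-p\|^2\le(1-\alpha_n\beta_n)\|x_n-p\|^2+\beta_n(\alpha_n\rho^2-E_n).$$

**Proof.** Applying Lemma 1 and (5) to each line of (2), we get

$$\|y_n-p\|^2\le\alpha_n\big(\rho^2-\|u-y_n\|^2\big)+(1-\alpha_n)\big(\|x_n-p\|^2-r_n\big),$$

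$$\|x_{n+1}-p\|^2\le\beta_n\big(\|y_n-p\|^2-q_n\big)+(1-\beta_n)\|x_n-p\|^2.$$

In the second inequality we dropped the term $-(1-\beta_n)\|x_n-x_{n+1}\|^2$. Now insert the first inequality into the second. $\square$

**Proposition 2.** *For every $\varepsilon>0$, we have $E_n\ge\alpha_n(\rho^2-\varepsilon)$ for all large $n$.*

**Proof.** Suppose instead that $E_n<\alpha_n(\rho^2-\varepsilon)$ along a subsequence. The terms of $E_n$ are nonnegative and $\alpha_n\to0$. So along this subsequence $\alpha_n>0$ and

$$\|u-y_n\|^2<\rho^2-\varepsilon,\qquad r_n\to0,\qquad q_n\to0.$$

By the first inequality, a further subsequence of $\{y_n\}$ converges weakly to a point $z$ with $\|u-z\|^2\le\rho^2-\varepsilon$. Lemma 2, applied along it to $A$ with the pairs $(x_n,y_n)$ and to $B$ with the pairs $(y_n,x_{n+1})$, gives $z\in\Omega$. This is impossible, because $\rho$ is the distance from $u$ to $\Omega$. $\square$

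**Theorem 1.** *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, respectively, with $\Omega=VI(C,A)\cap VI(C,B)\neq\emptyset$. Under (D1) and (D2), for all $u\in H$ and $x_0\in C$, the sequence $\{x_n\}$ given by (2) converges strongly to $\operatorname{proj}_\Omega u$.*

**Proof.** Let $\varepsilon>0$. By Propositions 1 and 2, there is $N$ such that

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n\beta_n)\big(\|x_n-p\|^2-\varepsilon\big),\quad n\ge N.$$

Iterating, as in the proof of Xu's lemma [8], we find

$$\|x_{n+1}-p\|^2\le\varepsilon+\|x_N-p\|^2\prod_{k=N}^n(1-\alpha_k\beta_k).$$

The product tends to zero because $\sum\alpha_k\beta_k=\infty$. Hence $\limsup_{n\to\infty}\|x_n-p\|^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. $\square$

**Corollary 1** ([5, Theorem 1])**.** *Let $A$, $B$ and $\Omega$ be as in Theorem 1, and let $\alpha_n,\beta_n\in[0,1]$. Under (C1)–(C4), the sequence $\{x_n\}$ given by (2) converges strongly to $\operatorname{proj}_\Omega u$.*

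**Proof.** The conditions $\sum\alpha_n=\infty$ and $\liminf\beta_n>0$ give $\sum\alpha_n\beta_n=\infty$. The rest of (D1) and (D2) is part of the hypotheses. $\square$

The anchor need not lie in $C$, so the choice $u=0$ is always allowed.

---

**Algorithm 2:** Choose $x_0\in C$ and compute

$$\begin{cases}y_n=\operatorname{proj}_C[(1-\alpha_n)(x_n-\lambda_nAx_n)],\\ x_{n+1}=\operatorname{proj}_C[\beta_n(y_n-\mu_nBy_n)+(1-\beta_n)x_n],\quad n\ge0.\end{cases} \tag{6}$$

---

**Corollary 2.** *Let $A$, $B$ and $\Omega$ be as in Theorem 1. Under (D1) and (D2), the sequence $\{x_n\}$ given by (6) converges strongly to the element of $\Omega$ of least norm.*

**Remark 1.** Condition (D1) allows $\beta_n\to0$, for example $\alpha_n=\beta_n=(n+1)^{-1/2}$. The requirement $\sum\alpha_n\beta_n=\infty$ cannot be omitted. For $C=H=\mathbb R$, $A=B=0$, $u=0$ and $x_0=1$, we have $x_{n+1}=\prod_{k=0}^n(1-\alpha_k\beta_k)$. If every $\alpha_k\beta_k<1$ and the series converges, the limit is positive, whereas $\operatorname{proj}_\Omega u=0$.

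## 4. Conclusions

The convergence theorem of [5] follows from one recursion (Proposition 1) and one weak compactness argument (Proposition 2), and it holds under the weaker conditions (D1) and (D2).

The authors of [5] ask how far the assumptions on the operators can be relaxed. Our proof uses inverse strong monotonicity only through (4) and Lemma 2. For scheme (2), it cannot simply be replaced by monotonicity and Lipschitz continuity, as the classical rotation example shows. Take $C=H=\mathbb R^2$, let $A$ be the rotation through $\pi/2$, and let $B=0$, $u=0$, $\beta_n=1$, $\lambda_n=\lambda>0$ and $\alpha_n=1/(n+2)$. Then $\Omega=\{0\}$, but $\|x_n\|=(1+\lambda^2)^{n/2}\|x_0\|/(n+1)\to\infty$ whenever $x_0\ne0$.
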